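# Constructions of Optical Flexible Delay Lines With a Limited Number of Recirculations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical buffers can be built from a crossbar switch and fiber delay lines, but a packet survives only a limited number $k$ of passages through the fibers. Cheng et al. and Huang and Cheng optimized a class of self-routing constructions under this limit for three queues that release packets in order of arrival. For fixed $k$, these constructions reach delay $B$ with $\Theta(B^{1/k})$ fibers. We ask what the limit costs when packets may leave in any order. The queue is then a flexible delay line, in which each packet names its departure time on arrival.

Fix $k\ge2$ and let the maximum delay $B$ grow. If routes may depend on earlier packets, we show that the minimum number of fibers is $B^{1/k+o(1)}$ and the minimum total fiber length is $B^{1+1/(2^k-1)+o(1)}$. If the route of a packet depends only on its own arrival and departure times, the minimum number of fibers is $\Theta(\sqrt B)$ for every such $k$. The minimum total length is then $\Theta(B^{1+1/(F_{k+3}-2)})$, where $F_j$ is the $j$th Fibonacci number. In both cases we determine the trade-off between the two costs, up to a factor $B^{o(1)}$ in the first case and a factor depending only on $k$ in the second.

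## I. Introduction

An all-optical network has to store packets without converting them to electronic form. In the Switches and fiber Delay Lines (SDL) approach, a packet is stored by sending it through fibers whose delays add up to the required waiting time. Each passage, called a *recirculation*, weakens the signal and adds noise. The number of recirculations must therefore be limited.

The two-part paper [1], [2] studies this limit for linear compressors, linear decompressors, and 2-to-1 FIFO multiplexers. A packet is routed according to the $\mathcal C$-transform of its delay, which is the greedy expansion of the delay in terms of the fiber delays. Let $B^*(M,k)$ be the largest delay that such a construction supports with $M$ fibers and $k$ recirculations. Part I [1] shows that every optimal delay sequence is generated greedily, and Part II [2] finds the optimal sequences by Euclid's algorithm. For fixed $k$, we have $B^*(M,k)=\Theta(M^k)$, so each recirculation is worth a factor of order $M$.

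In these three queues, packets leave in their order of arrival, and the $\mathcal C$-transform relies on this to avoid collisions. Our question is whether each recirculation is still worth a factor of about $M$ when packets may be reordered arbitrarily. The corresponding queue is the *flexible delay line* [3], which includes time slot interchangers as a special case.

Flexible delay lines and time slot interchangers have multistage constructions modeled on the Clos, Cantor, and Beneš networks [3], [4]. A construction with two recirculations and $O(\sqrt B)$ fibers is also known [5]. We know of no earlier construction that attains the exponent $1/k$ for any $k\ge3$. In space switching, that exponent is attained by wide-sense nonblocking networks of depth $k$ [6], [7]. Those networks do not transfer directly, because a fiber has the same delay in every time slot. The time-expanded network of an SDL construction must be invariant under translation.

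Our contribution is to answer the question for both kinds of routing.

- With adaptive routing, the exponent $1/k$ survives arbitrary reordering (Theorem 5). We obtain a translation-invariant network from the lossless expander of Kalev and Ta-Shma [8].
- With self-routing, it does not (Theorem 6). Recirculations beyond the second save at most a constant factor in the number of fibers. They do shorten the total fiber length, according to a Fibonacci law.

The adaptive construction borrows three ideas. Narrowing the destination window stage by stage follows [6], [7]. The expansion lemma and its proof are from [8], which builds on [9]. Online matching through repeated copies of an expander appears in [10]. The square-root barrier for self-routing is in the spirit of the Borodin–Hopcroft bound for oblivious routing [11].

Section II states the results and the routing algorithms. Section III proves the two theorems, and Section IV concludes the paper. Two lemmas are proved in the appendices.

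## II. The Constructions

We first define the queue, the routing policies, and two functions in terms of which the results are stated. Time is slotted, $t=0,1,2,\ldots$, and the system is initially empty.

**Definition 1 (Flexible delay lines).** Let $B\ge1$. A *packet* is a pair $(a,b)$ of integers with $0\le a\le b\le a+B$. It arrives at time $a$, announces $b$ on arrival, and must depart at time $b$. An *input* is a set of packets with distinct arrival times and distinct departure times. A *flexible delay line with maximum delay $B$* serves every input.

**Definition 2 (Constructions and policies).** A construction consists of a crossbar switch with one external input, one external output, and feedback fibers with positive integer delays. A *route* for $(a,b)$ is a sequence of fibers, possibly with repetitions, whose delays sum to $b-a$. Its terms are called *hops*. Packets are not copied, and two packets may not enter the same fiber in the same slot.

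An *$(M,L,k)$-construction* has at most $M$ fibers, of total delay (length) at most $L$, and uses routes with at most $k$ hops. Its policy is

- *adaptive* if each route is chosen on arrival, using knowledge of the earlier packets;
- *self-routing* if the route is a function of $(a,b)$;
- *time-invariant self-routing* if the route is a function of $b-a$.

One crossbar can simulate any network of switches with the same fibers. Our converse results therefore hold for all SDL architectures.

**Example 3.** The policy of [1], [2] is time-invariant self-routing. With fiber delays $(1,2,4)$, it sends the packet $(0,3)$ through the fibers with delays $1,2$ and the packet $(1,7)$ through those with delays $2,4$. Both enter the fiber with delay $2$ at time $1$. Hence this policy does not realize a flexible delay line.

**Definition 4.** For real numbers $M,\lambda\ge1$, put $m_{-1}=m_0=1$. For $i\ge1$, define
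$$
p_i=\min\{M,\ \lambda p_1p_2\cdots p_{i-1}\},\qquad m_i=\min\{M,\ \lambda m_{i-1}m_{i-2}\}, \tag{1}
$$
where an empty product is $1$. Let
$$
P_k(M,\lambda)=p_1p_2\cdots p_k,\qquad S_k(M,\lambda)=m_km_{k-1}.
$$

Note that $p_i\ge1$ and that $m_i$ is nondecreasing in $i$. The parameter $\lambda$ will play the role of $L/B$.

The following two theorems are our main results. In both, $B,k\ge1$, and "construction" means a construction of a flexible delay line with maximum delay $B$.

**Theorem 5 (Adaptive routing).**

(i) Every $(M,L,k)$-construction, whatever its policy, satisfies
$$B\le 2(k+1)\,P_k(M,\,2k^2L/B).$$

(ii) There is a function $\Delta=\Delta(B)=2^{O(\sqrt{\log B\log\log B})}$, depending only on $B$, with the following property. If $P_k(M,\lambda)>B$, then there is an adaptive $(\Delta M,\ \Delta\lambda B,\ k)$-construction.

**Theorem 6 (Self-routing).**

(i) Every self-routing $(M,L,k)$-construction satisfies
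$$B\le 16(k+1)\,S_k(M,\,16k^2L/B).$$

(ii) If $S_k(M,\lambda)>B$, then there is a time-invariant self-routing $(2kM,\ 4k\lambda B,\ k)$-construction.

(iii) For every $k\ge2$, the largest $B$ attainable by time-invariant self-routing with $M$ fibers is exactly $\lfloor (M+2)^2/4\rfloor-1$.

Theorem 5(i) is an elementary counting bound. The substance of Theorem 5 is that this bound, which ignores collisions altogether, can be met up to a factor $B^{o(1)}$.

Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$.

**Corollary 7.** Fix $k\ge2$ and let $B\to\infty$. When each cost is minimized separately, the minima are as follows.

| Policy | Number of fibers | Total fiber length |
|---|---|---|
| Adaptive | $B^{1/k+o(1)}$ | $B^{1+1/(2^k-1)+o(1)}$ |
| Self-routing | $\Theta(B^{1/2})$ | $\Theta\big(B^{1+1/(F_{k+3}-2)}\big)$ |

**Proof.** Induction in (1) gives $p_i\le\lambda^{2^{i-1}}$ and $m_i\le\lambda^{F_{i+2}-1}$, with equality for all $i\le k$ when $M$ is large enough. Hence
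$$
P_k\le\min\{M^k,\lambda^{2^k-1}\},\qquad S_k\le\min\{M^2,\lambda^{F_{k+3}-2}\}.
$$
In each minimum, the first value is attained when $\lambda=M$, and the second when $M$ is large enough. Now apply Theorems 5 and 6. ∎

The exponents in the two rows agree for $k=2$ and differ for every $k\ge3$. For $k=3,4,5$, the length exponents are $8/7,\ 16/15,\ 32/31$ with adaptive routing and $7/6,\ 12/11,\ 20/19$ with self-routing.

We next give the algorithm behind Theorem 6(ii). It serves alternate digits of the delay from the arrival side and from the departure side.

**Algorithm 8 (Self-routing).** Suppose that $S_k(M,\lambda)>B$.

*Step 1.* Let $\mu_i$ be the least power of two with $\mu_i\ge m_i$, and let $U$ be the least power of two with $U>B$. For $0\le i\le k$, put
$$u_i=\max\{1,\ U/(\mu_i\mu_{i-1})\}.$$
Then $u_0=U$, $u_k=1$, and $u_i$ divides $u_{i-1}$. Every delay $x\le B$ has a unique expansion $x=\sum_{i=1}^kx_iu_i$ with $0\le x_i<u_{i-1}/u_i$.

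*Step 2.* For each level $1\le i\le k$ and each tuple of digits $(x_i,x_{i-2},x_{i-4},\ldots)$ with $x_i\ne0$, install one fiber with delay $x_iu_i$. Label it with that tuple.

*Step 3.* A packet with delay $x$ visits the odd levels in increasing order and then the even levels in decreasing order. It skips level $i$ if $x_i=0$. Otherwise it takes the fiber labeled with its own digits.

The algorithm behind Theorem 5(ii) uses a prime $q$ and integers $n=s_0>s_1>\cdots>s_\kappa=0$ such that
$$
q>\big(2n(n+1)\big)^{n+1}\quad\text{and}\quad q^n>B. \tag{2}
$$
We identify the field $\mathbb F_q$ with $\{0,1,\ldots,q-1\}$. Fibers are specified by names, and one fiber is installed for each name that can occur.

**Algorithm 9 (Adaptive routing).** When the packet $(a,b)$ arrives, compute its whole route as follows.

*Step 1.* The *class* of the packet is the least $c\in\{1,\ldots,\kappa-1\}$ with $b-a\ge3q^{s_c+2}$. If there is no such $c$, the class is $c=\kappa$. Put $t=a$.

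*Step 2.* For the stages $i=c,\ldots,\kappa-1$, in this order, put $s=s_i$ and do the following.

(a) Let $w=\lfloor b/q^{s-1}\rfloor$ be the *window* of the packet, and let $r=wq^{s-1}-t$. Write $r=\sum_{j<n}r_jq^j$ in base $q$, and put $f=\sum_{j<n}r_jX^j\in\mathbb F_q[X]$.

(b) Consider the triples $(\ell,y,g)$ in which $\ell\ge0$ is an integer, $y\in\mathbb F_q$, and $g=f\bmod (X-y)^s$. Among those not yet taken at stage $i$ by a packet with the same class and window, take one with the least $\ell$.

(c) Write $g=\sum_{j<s}g_jX^j$, and put
$$
r'=q^{s+2}+\ell q^{s+1}+yq^s+\sum_{j<s}g_jq^j. \tag{3}
$$
At time $t$, the packet enters the fiber named $(c,\,i,\,r-r',\,w\bmod q^3)$, whose delay is $r-r'$. Replace $t$ by $t+r-r'$.

*Step 3 (stage $\kappa$).* If $t<b$, the packet enters the fiber named $(\kappa,b-t)$, whose delay is $b-t$.

**Example 10.** (i) Take $k=3$, $M=16$, $\lambda=2$, and $B=63$ in Algorithm 8. Then $(m_1,m_2,m_3)=(2,4,16)$ and $(u_1,u_2,u_3)=(32,8,1)$. Level 1 has one fiber, with delay $32$. Level 2 has the delays $8,16,24$. Level 3 has two copies of the delays $1,\ldots,7$, one for each value of $x_1$. A packet with delay $45$ takes the delay $32$, then the copy of the delay $5$ reserved for $x_1=1$, and then the delay $8$.

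(ii) For $M=26$ and $k=10$, it is computed in [2] that $B^*(M,k)=1141023$. By Theorem 6(iii), a flexible delay line with the same parameters and time-invariant self-routing has maximum delay at most $195$.

(iii) Since $B^*(M,k)<(M+1)^k=P_k(M+1,M+1)$, Theorem 5(ii) applies with $B=B^*(M,k)$. Thus, for fixed $k$, the optimal delay of [2] is available to a flexible delay line with the same $k$ and $M^{1+o(1)}$ fibers.

**Remark 11.** Non-overtaking delay lines and time slot interchangers are flexible delay lines with restricted inputs, so Theorem 5(ii) applies to them.

It also applies, with an extra factor $2N-1$ in both costs, to any $N\times N$ switch in which delays are at most $B$ and are known on arrival. The FIFO output-buffered switch is an example. As in Clos's argument [12], use $2N-1$ flexible delay lines. Give each arriving packet a line that has no packet with the same arrival time or the same departure time. At most $2(N-1)$ lines are excluded.

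## III. Proofs of Theorem 5 and Theorem 6

The idea of both converses is to split each route into long and short hops. In general, the long hops determine the delay up to a small error. Under self-routing, two of the long hops already do so. This is the source of the difference between the two recursions in (1).

Let $\tau_1\ge\cdots\ge\tau_k>0$ be thresholds. Rank the hops of a route by their delays $z_1\ge z_2\ge\cdots$, breaking ties by position and padding with zeros to length $k$. The *index* of the route is the least $i$ with $z_i<\tau_i$, or $k+1$ if there is none. In a route of index $i$, the hops of ranks $1,\ldots,i-1$ are called *long*. We use two immediate facts.

- A long hop of rank $j$ has delay at least $\tau_j$.
- The total delay of the other hops is an integer in $[0,k\tau_i)$ if $i\le k$, and is zero if $i=k+1$.

We also need three lemmas.

**Lemma 12.** Consider a self-routing construction, a fiber, and a time $t$. The packets whose routes enter this fiber at time $t$ all have the same arrival time, or all have the same departure time.

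**Proof.** Two packets that differ in both coordinates form an input, so they cannot both enter the fiber at time $t$. Hence any two of the packets in question agree in a coordinate. If two of them are $(a,b)$ and $(a,b')$ with $b\ne b'$, then every other one has arrival time $a$. If there are no two such packets, all departure times agree. ∎

We give the pair (fiber, $t$) *type A* if the first alternative holds, and *type D* otherwise. A hop of type A determines the arrival time of the packet, and a hop of type D determines its departure time.

The next lemma is a weak form of the main theorem of Kalev and Ta-Shma [8]. For completeness, we reproduce their argument in Appendix A.

**Lemma 13.** Let $1\le s\le n$, and let $q>(2n(n+1))^{n+1}$ be prime. Let $R$ be a set of at most $q^{s-1}$ polynomials over $\mathbb F_q$ of degree less than $n$. Then
$$
\Gamma(R)=\{(y,\ f\bmod(X-y)^s): f\in R,\ y\in\mathbb F_q\}
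$$
has at least $q|R|/2$ elements.

The following lemma is proved in Appendix B.

**Lemma 14.** Under (2), Algorithm 9 is well defined and realizes a flexible delay line with maximum delay $B$ and at most $\kappa$ recirculations. For $1\le i\le\kappa$, stage $i$ needs at most $q^{s_{i-1}-s_i+9}$ fibers, each with delay less than $q^{s_{i-1}+3}$.

**Proof of Theorem 5.** (i) The delay $B$ is a sum of at most $k$ fiber delays, so $B\le kL$ and $\lambda:=2k^2L/B\ge1$. Define $p_i$ by (1), and put
$$
\tau_i=\frac{B}{2k^2p_1\cdots p_{i-1}} .
$$
At most $\min\{M,L/\tau_i\}=p_i$ fibers have delay at least $\tau_i$. Hence the long hops of a route of index $i$, listed by rank, can be chosen in at most $p_1\cdots p_{i-1}$ ways. Each of the delays $0,\ldots,B$ has a route, so
$$
B+1\le\sum_{i=1}^kp_1\cdots p_{i-1}(k\tau_i+1)+p_1\cdots p_k\le\frac B2+(k+1)P_k(M,\lambda).
$$
This proves (i).

(ii) For bounded $B$, use one fiber for each of the delays $1,\ldots,B$ and take $\Delta=B$. We may therefore assume that $B$ is large.

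Put $\Lambda=\sqrt{\log_2B\cdot\log_2\log_2B}$. By Bertrand's postulate, there is a prime $q$ with $2\Lambda\le\log_2q\le2\Lambda+2$. Let $n=\lfloor\log_qB\rfloor+1$. Then
$$(n+1)\log_2\big(2n(n+1)\big)=(\tfrac12+o(1))\Lambda,$$
so (2) holds for large $B$.

Put $v_i=B/(p_1\cdots p_i)$ for $0\le i\le k$. Let $\sigma_0=n$, and let $\sigma_i=\max\{0,\lceil\log_qv_i\rceil\}$ for $1\le i\le k$. The $\sigma_i$ are nonincreasing, and $\sigma_k=0$ because $P_k>B$. Run Algorithm 9 with their distinct values as $s_0>\cdots>s_\kappa$. Then $\kappa\le\min\{k,n\}$.

Each stage corresponds to an index $i$ with $\sigma_{i-1}>\sigma_i$. For such an $i$, we have $q^{\sigma_{i-1}}\le qv_{i-1}$ and $q^{\sigma_i}\ge v_i$. By Lemma 14, the stage has at most $q^{10}p_i\le q^{10}M$ fibers, each with delay less than $q^4v_{i-1}$. By (1), $p_iv_{i-1}\le\lambda B$, so the stage has total length at most $q^{14}\lambda B$. There are at most $n\le q$ stages. Hence (ii) holds with $\Delta=q^{15}$. ∎

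**Proof of Theorem 6.** (i) Put $\lambda=16k^2L/B\ge1$, define $m_i$ by (1), and let
$$
\tau_i=\frac{B}{16k^2m_{i-1}m_{i-2}} .
$$
For $1\le j\le k$, let $\mathcal F_j$ consist of the fibers with delay at least $\tau_j$, together with a symbol $*$ for an external link. Let $\mathcal F_0=\mathcal F_{-1}=\{*\}$. These sets increase with $j$. At most $\min\{M,L/\tau_j\}=m_j$ fibers have delay at least $\tau_j$, so $|\mathcal F_j|\le2m_j$ for all $j\ge-1$.

Consider a packet whose route has index $i$. List the input link, the long hops in the order of travel, and the output link. Give the input link type A and the output link type D. Somewhere in this list, an item of type A is immediately followed by an item of type D. For the first such pair, record:

- the two fibers, writing $*$ for an external link;
- the time $t$ at which the packet leaves the first item;
- the time $t'$ at which it enters the second item.

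By Lemma 12, the first item and $t$ determine $a$, and the second item and $t'$ determine $b$. Thus different packets have different records.

We now count the records. Distinct long hops have distinct ranks, all at most $i-1$. Hence one of the two items lies in $\mathcal F_{i-1}$ and the other in $\mathcal F_{i-2}$. This leaves at most $8m_{i-1}m_{i-2}$ ordered pairs. No long hop lies between the two items, so $t'-t$ has at most $k\tau_i+1$ possible values if $i\le k$, and is zero if $i=k+1$.

There are $T(B+1)$ packets with $a<T$, and each has $0\le t<T+B$. Therefore
$$
\begin{aligned}
T(B+1)&\le(T+B)\Big[\sum_{i=1}^k8m_{i-1}m_{i-2}(k\tau_i+1)+8m_km_{k-1}\Big]\\
&\le(T+B)\Big[\frac B2+8(k+1)S_k(M,\lambda)\Big].
\end{aligned}
$$
Letting $T\to\infty$ proves (i).

(ii) In Algorithm 8, a packet enters a fiber of an odd level $i$ at time
$$a+x_1u_1+x_3u_3+\cdots+x_{i-2}u_{i-2}.$$
The label of the fiber and the entry time thus determine $a$. It enters a fiber of an even level $i$ at time
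$$b-(x_iu_i+x_{i-2}u_{i-2}+\cdots+x_2u_2),$$
so the label and the entry time determine $b$. Hence two packets of an input never collide.

Since $u_{i-1}/u_i\le\mu_i/\mu_{i-2}$, the number of labels at level $i$ is at most
$$
\frac{\mu_i}{\mu_{i-2}}\cdot\frac{\mu_{i-2}}{\mu_{i-4}}\cdots=\mu_i\le2m_i\le2M .
$$
If level $i$ has any fibers, then $u_{i-1}>1$. Their delays are then less than
$$u_{i-1}=\frac{U}{\mu_{i-1}\mu_{i-2}}\le\frac{2B}{m_{i-1}m_{i-2}}.$$
By (1), the level has total length at most $4\lambda B$. Summing over the $k$ levels proves (ii).

(iii) Under a time-invariant policy, associate with each use of a fiber the pair (time since arrival, time until departure), measured on entering the fiber. Suppose that two uses of one fiber differ in both coordinates. Then we can shift the two packets in time so that they form an input and collide, which is impossible. As in Lemma 12, each fiber therefore has a constant first coordinate (type A) or a constant second coordinate (type D).

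Suppose that $\nu$ fibers have type A and $M-\nu$ have type D. Give the input link type A and the output link type D. Every route passes directly from an item of type A to an item of type D at some point. At that point, the time since arrival has one of at most $\nu+1$ values, and the time until departure has one of at most $M-\nu+1$ values. The delay is their sum, so
$$
B+1\le(\nu+1)(M-\nu+1)\le\lfloor(M+2)^2/4\rfloor .
$$

Equality is attained by the known two-hop construction [5]. Take $\nu=\lfloor M/2\rfloor$. Use the delays $1,\ldots,\nu$ only as first hops, and the delays $j(\nu+1)$, $1\le j\le M-\nu$, only as last hops. First hops do not collide because arrival times are distinct, and last hops do not collide because departure times are distinct. ∎

## IV. Conclusion

We have studied flexible delay lines under the recirculation limit of [1], [2]. For fixed $k$, adaptive routing meets the counting bounds on the number of fibers and on their total length, simultaneously and up to a factor $B^{o(1)}$. Self-routing needs order $\sqrt B$ fibers for every $k\ge2$. Its length exponent is governed by the Fibonacci numbers, where the adaptive exponent is governed by the powers of two.

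Algorithm 8 has small constants. Algorithm 9 is an asymptotic construction, and its overhead $\Delta$ is too large for practical values of $B$. We do not know whether $\Delta$ can be made polylogarithmic in $B$, or constant for fixed $k$.

## Appendix A: Proof of Lemma 13

We may assume that $R$ is nonempty. Since $s<q$, the residue $f\bmod(X-y)^s$ determines, and is determined by, the derivatives $f(y),f'(y),\ldots,f^{(s-1)}(y)$. We may thus regard $\Gamma(R)$ as a set of at most $q^s$ points
$$(y,f(y),\ldots,f^{(s-1)}(y))\in\mathbb F_q^{s+1}.$$

Put $h=\lfloor q/(2n)\rfloor$. The number of monomials of degree at most $h$ in $s+1$ variables is
$$
\binom{h+s+1}{s+1}\ge\Big(\frac{h+1}{s+1}\Big)^{s+1}>\Big(\frac{q}{2n(n+1)}\Big)^{s+1}>q^s .
$$
Hence some nonzero polynomial $Q_0(X,Z_0,\ldots,Z_{s-1})$ of degree at most $h$ vanishes on $\Gamma(R)$.

For a polynomial $Q$ of degree at most $h$ in these variables, write $Q[f]=Q(X,f,f',\ldots,f^{(s-1)})$. This is a polynomial in $X$ of degree at most $hn\le q/2$. For $f\in R$, the polynomial $Q_0[f]$ has $q$ roots, so $Q_0[f]=0$.

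As long as $Q_i$ involves a $Z$-variable, let $Z_j$ be the one with the largest index, and put $Q_{i+1}=\partial Q_i/\partial Z_j$. Since $h<q$, each $Q_i$ is nonzero. The sequence ends with a nonzero polynomial in $X$ alone. Hence every $f\in R$ has a least index $i(f)\ge1$ with $Q_{i(f)}[f]\ne0$.

Call $(f,y)$ *regular* if $Q_{i(f)}[f]$ does not vanish at $y$. Each $f\in R$ is in at least $q/2$ regular pairs. It suffices to show that distinct regular pairs give distinct points of $\Gamma(R)$.

Suppose that the regular pairs $(f,y)$ and $(\tilde f,y)$, with $f\ne\tilde f$, give the same point $\omega$. Both $i(f)$ and $i(\tilde f)$ equal the least $i$ with $Q_i(\omega)\ne0$. Let $Z_j$ be the variable of largest index in $Q_{i-1}$.

The difference $f-\tilde f$ vanishes at $y$ to some exact order $e$ with $s\le e<n<q$. Thus $f^{(j)}-\tilde f^{(j)}$ vanishes at $y$ to exact order $e-j\ge1$, while the differences of the lower derivatives vanish to higher order. Taylor expansion gives
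$$
Q_{i-1}[f]-Q_{i-1}[\tilde f]\equiv Q_i[\tilde f]\cdot\big(f^{(j)}-\tilde f^{(j)}\big)\pmod{(X-y)^{e-j+1}} .
$$
The left side is zero. The right side vanishes at $y$ to exact order $e-j$, because $Q_i(\omega)\ne0$. This contradiction proves the lemma. ∎

## Appendix B: Proof of Lemma 14

By (2), $q\ge\max\{4,\,3n,\,2^n\}$. We show by induction on $i$ that the packets starting stage $i$ have the following properties, where $t$ is the starting time.

- (H1) $0\le b-t<3q^{s_{i-1}+2}$.
- (H2) If $i<\kappa$, then $2q^{s_i+2}\le r<q^n$.
- (H3) If $i<\kappa$, then packets with the same class and the same stage-$i$ window start at distinct times.

Consider first the packets of class $i$, for which $t=a$. Property (H1) follows from the minimality of the class when $i>1$, and from $B<q^n$ when $i=1$. Property (H2) follows from
$$3q^{s_i+2}-q^{s_i-1}\le b-a-q^{s_i-1}<r\le B.$$
Property (H3) holds because arrival times are distinct. This covers all packets starting stage 1.

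Now assume (H1)–(H3) for a stage $i<\kappa$, and put $s=s_i$.

*The value of $\ell$ is less than $q$.* Fix a class and a window. There are at most $q^{s-1}$ packets with this class and window, since departure times are distinct. By (H3), they have distinct values of $r$, and hence distinct polynomials $f$.

Let $R_\ell$ be the set of polynomials of those packets whose chosen triple has first entry at least $\ell$. For every $(y,g)\in\Gamma(R_{\ell+1})$, the triple $(\ell,y,g)$ was taken by a packet counted in $R_\ell$. Each packet takes one triple, so Lemma 13 gives
$$
\tfrac q2|R_{\ell+1}|\le|\Gamma(R_{\ell+1})|\le|R_\ell| .
$$
It follows that $|R_{2n}|\le(2/q)^{2n}q^{s-1}<1$. Thus every chosen $\ell$ is less than $2n\le q$.

Consequently, (3) is a base-$q$ expansion. The number $r'$ determines $(\ell,y,g)$, and
$$
q^{s+2}\le r'<2q^{s+2}. \tag{4}
$$
By (H2), the delay $r-r'$ is positive.

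*The induction step.* The packet finishes stage $i$ at time $t'=wq^{s-1}-r'$. By (4),
$$0<b-t'<2q^{s+2}+q^{s-1}\le3q^{s+2},$$
which is (H1) for stage $i+1$.

Suppose that $i+1<\kappa$. The stage-$(i+1)$ windows subdivide the stage-$i$ windows, so the new value of $r$ is at least $r'\ge q^{s+2}\ge2q^{s_{i+1}+2}$. It is also at most $b-a<q^n$. This gives (H2).

Two packets with the same class and the same stage-$(i+1)$ window share their stage-$i$ window. They took different triples, so their values of $r'$, and hence of $t'$, differ. This gives (H3) and completes the induction.

*There are no collisions.* Suppose that two packets enter the same fiber of a stage $i<\kappa$ at the same time. They have the same class and leave at the same time $t'$. For each of them, $wq^{s-1}=t'+r'$. By (4), their windows differ by less than $q^3$. The name of the fiber shows that the windows are congruent modulo $q^3$, so they are equal. Then the values of $r'$ are equal, and the two packets took the same triple. Step 2(b) forbids this.

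At stage $\kappa$, two packets that enter the same fiber at the same time would have the same departure time. Hence there are no collisions at any stage. Every packet departs at time $b$ after at most $\kappa$ hops.

*Few fibers are needed.* This is where the linearity of the map $f\mapsto f\bmod(X-y)^s$ is used. At a stage $i<\kappa$, the delay of the hop is
$$
r-r'=\sum_{j\ge s}r_jq^j+\sum_{j<s}(r_j-g_j)q^j-yq^s-\ell q^{s+1}-q^{s+2}. \tag{5}
$$
In $\mathbb F_q[X]$, we have
$$
g-\sum_{j<s}r_jX^j=\Big(\sum_{j\ge s}r_jX^j\Big)\bmod(X-y)^s .
$$
Thus $y$ and the digits $r_j$ with $j\ge s$ determine each difference $r_j-g_j$, $j<s$, modulo $q$. Each difference lies strictly between $-q$ and $q$, so it has at most two possible values.

Since $r\le b-t$, property (H1) leaves at most $3q^{s_{i-1}+2-s}$ choices for the digits $r_j$ with $j\ge s$. There are at most $q^2$ choices for $(y,\ell)$. By (5), the delay therefore lies in a set, independent of the input, of size at most
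$$
3q^{s_{i-1}+2-s}\cdot q^2\cdot2^s\le3q^{s_{i-1}-s_i+5}.
$$
There are at most $n\le q/3$ classes and $q^3$ values of $w\bmod q^3$. Hence at most $q^{s_{i-1}-s_i+9}$ fiber names can occur at stage $i$.

By (H1), stage $\kappa$ needs fewer than $3q^{s_{\kappa-1}+2}$ fibers, which is within the same bound because $s_\kappa=0$. Also by (H1), every delay used at stage $i$ is less than $3q^{s_{i-1}+2}\le q^{s_{i-1}+3}$. ∎
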